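# Convexity Thresholds for Scenario-Wise Scaled CVaR Approximations under Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conditional Value-at-Risk (CVaR) approximation of a chance constraint is convex but conservative. Jiang and Chen showed that, under mild conditions, giving each scenario its own scaling factor removes the conservatism, and that choosing the factors optimally is NP-hard. We study how much scaling can be allowed before convexity is lost. Let $\varepsilon$ be the risk level, let the uncertainty be log-concave, and let $\mathcal F_U$ be the set of decisions that satisfy the CVaR constraint for some factors in $[1,U]$. For constraints that are jointly convex in the decision and the uncertainty, we find the exact threshold. The set $\mathcal F_U$ is convex for all $U$ up to an explicit value $3/\varepsilon-1/2+O(\varepsilon)$, and every larger $U$ has a two-variable counterexample. For a single linear constraint with random coefficients, the threshold has order $\varepsilon^{-2}$ as $\varepsilon\to0$. Convexity holds for $1\le U\le 1/(625\varepsilon^2)$ and can fail for all $U\ge(1+O(\varepsilon))/(8\varepsilon^2)$. For two such constraints imposed jointly, it can fail for every $U>1$. The bounds are dimension-free and require no symmetry. In the convex ranges, under compactness, strict feasibility and a no-atom condition, a simple rescaling heuristic on i.i.d. scenarios is asymptotically optimal among all scalings in $[1,U]$. This guarantee fails in each of the three counterexamples.

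## 1 Introduction

A chance-constrained program (CCP) looks for a cheapest decision that violates an uncertain constraint with probability at most $\varepsilon\in(0,1)$:

$$
v^*=\inf_{x\in\mathcal C(\varepsilon)}c^\top x,\qquad \mathcal C(\varepsilon):=\big\{x\in\mathcal X:\ \mathbb P\{g(x,\tilde\xi)>0\}\le\varepsilon\big\}. \tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^n$ and $\tilde\xi$ is a random vector in $\mathbb R^d$. In computations, $\tilde\xi$ is usually replaced by finitely many sampled scenarios. Our standing assumption concerns the distribution from which they are drawn.

**Assumption 1.** The set $\mathcal X$ is convex, $g(x,\tilde\xi)$ is integrable for every $x\in\mathbb R^n$, and the distribution of $\tilde\xi$ is log-concave. That is, $\mathbb P(\theta A+(1-\theta)B)\ge\mathbb P(A)^\theta\,\mathbb P(B)^{1-\theta}$ for all nonempty closed $A,B\subseteq\mathbb R^d$ and $\theta\in(0,1)$.

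Gaussian vectors, vectors of independent exponentials, and uniform distributions on convex bodies are log-concave. We consider three classes of constraints.

- **(A) Jointly convex:** $g$ is finite and convex on $\mathbb R^n\times\mathbb R^d$. This includes any number of linear rows with random right-hand sides.
- **(B) Single linear:** $g(x,\xi)=a(x)^\top\xi-b(x)$, with $a$ and $b$ affine.
- **(C) Joint linear:** $g$ is the maximum of finitely many functions of class (B).

### 1.1 Motivation

Jiang and Chen [10] observed that multiplying each scenario constraint by a positive factor leaves (1) unchanged but alters its CVaR approximation. For a measurable scaling $\alpha:\mathbb R^d\to[1,U]$, define

$$
\mathcal F(\alpha):=\big\{x\in\mathcal X:\ \mathrm{CVaR}_{1-\varepsilon}[\alpha(\tilde\xi)g(x,\tilde\xi)]\le0\big\},\qquad
\mathcal F_U:=\bigcup_\alpha\mathcal F(\alpha),\qquad v_U:=\inf_{x\in\mathcal F_U}c^\top x. \tag{2}
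$$

The case $U=1$ is the usual convex CVaR approximation. For finite support and unbounded factors, [10] gives conditions under which the best scaling recovers $v^*$, proves that optimizing the scaling is NP-hard, and proposes heuristics with monotone objective values. Bounded factors appear in its experiments with a local solver [10, Appendix D].

Each $\mathcal F(\alpha)$ is convex, but their union need not be. When the union is convex, optimizing jointly over decisions and scalings is a convex problem in $x$. We ask for which $U$ this is guaranteed. Our answers are as follows, with $U_A(\varepsilon)=3/\varepsilon-1/2+O(\varepsilon)$ given in closed form in (5).

| Class | $\mathcal F_U$ is always convex for | A counterexample exists for every | Result |
|---|---|---|---|
| (A) | $1\le U\le U_A(\varepsilon)$ | $U>U_A(\varepsilon)$ | Theorem 1 |
| (B) | $1\le U\le\dfrac1{625\varepsilon^2}$ | $U\ge\dfrac{(1+6\varepsilon)^2}{8(1-\varepsilon)\varepsilon^2}$ | Theorem 2 |
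| (C) | $U=1$ | $U>1$ | Proposition 2 |

These classes contain, in order, the constraint functions of the NP-hardness theorem, the portfolio experiment and the joint-constraint experiment of [10]. The table concerns the underlying distribution. Section 3 draws asymptotic consequences for sampled problems.

### 1.2 Literature Review

The CVaR approximation comes from [17, 19]. Scaling the rows of a joint chance constraint was studied in [5, 22], and scenario-wise scaling was introduced in [10]. Other ways to improve on CVaR include bisection [11] and local difference-of-convex methods [8, 14]. We know of no earlier convexity result for the union in (2).

The convexity of $\mathcal C(\varepsilon)$ itself is a classical subject. In class (A) it follows from Prékopa's work [18]. In class (B) it holds for $\varepsilon\le1/2$ if the log-concave distribution is centrally symmetric [12, 16, 2]. Convexity at small risk levels for other structured models is studied in [13, 21].

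Without symmetry, $\mathcal C(\varepsilon)$ can be nonconvex in class (B). This is related to the subadditivity of quantiles [4] and to the nonconvexity of Dupin's floating body for triangles (see [9]). The best general guarantee we know for a convex inner approximation in this class is $\mathcal C(\varepsilon/e)\subseteq\mathcal F_1$. It follows from Grünbaum's inequality, and [9, Theorem 1.1] gives its geometric form. As a by-product of Theorem 2, scaling replaces $\varepsilon/e$ by $\varepsilon-36\varepsilon^2$ for small $\varepsilon$.

Our proofs use three known ideas. First, the functional that describes $\mathcal F_U$ is an expectile of the tail distribution, and so a tail risk measure in the sense of [15]. Its level is $1/(1+U)$, which lies in the range where expectiles are *concave* [1]. Second, expressing second derivatives of risk measures through conditional variances goes back at least to [7]. Third, Lemma 2 combines a monotone transport map with a tangent-plane inequality, as in transport proofs of functional inequalities [6].

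**Organization.** Section 2 proves the thresholds. Section 3 analyzes a rescaling algorithm on sampled scenarios, and Section 4 lists open questions. Appendix A contains the counterexamples under Assumption 1.

**Notation.** We write $(y)_+=\max\{y,0\}$ and use natural logarithms. For an integrable random variable $X$, let $\mathrm{VaR}_p(X)=\min\{s:\mathbb P\{X\le s\}\ge p\}$. Then

$$
\varepsilon\,\mathrm{CVaR}_{1-\varepsilon}[X]=\min_\beta\{\varepsilon\beta+\mathbb E(X-\beta)_+\}=\int_0^\varepsilon\mathrm{VaR}_{1-u}(X)\,du .
$$

We use the following standard facts [3, 18]. Log-concavity is preserved by affine images and convolutions. A log-concave distribution that does not lie in a hyperplane has a log-concave density. In one dimension, its survival function is also log-concave.

## 2 Scenario-Wise Scaling with Bounded Factors

Fix $U\ge1$ and let $\phi(y)=\min\{y,Uy\}$. For integrable $X$, set

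$$
\Phi(X):=\varepsilon\,\mathrm{CVaR}_{1-\varepsilon}[\phi(X)]=\int_0^\varepsilon\phi\big(\mathrm{VaR}_{1-u}(X)\big)\,du. \tag{3}
$$

The map $m\mapsto\Phi(X-m)$ is continuous and decreases at rate at least $\varepsilon$. Let $\rho(X)$ be its unique zero. Then $\rho$ is monotone, $\rho(X+m)=\rho(X)+m$, and $\rho(X)$ has the same sign as $\Phi(X)$. Since $\phi$ is $U$-Lipschitz,

$$
|\rho(X)-\rho(X')|\le\frac U\varepsilon\int_0^\varepsilon|\mathrm{VaR}_{1-u}(X)-\mathrm{VaR}_{1-u}(X')|\,du\le\frac U\varepsilon\,\mathbb E|X-X'|. \tag{4}
$$

**Proposition 1.** *For any distribution under which $g$ is integrable, $\mathcal F_U=\{x\in\mathcal X:\rho(g(x,\tilde\xi))\le0\}\subseteq\mathcal C(\varepsilon)$.*

*Proof.* Every scaling satisfies $\alpha(\xi)g(x,\xi)\ge\phi(g(x,\xi))$. Equality holds for the scaling $\alpha_x$ that equals $U$ where $g(x,\xi)<0$ and $1$ elsewhere. CVaR is monotone, so $x\in\mathcal X$ belongs to $\mathcal F_U$ if and only if $\Phi(g(x,\tilde\xi))\le0$. By (3), this forces $\mathrm{VaR}_{1-\varepsilon}(g(x,\tilde\xi))\le0$. $\square$

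Without an assumption on the distribution, any amount of scaling can destroy convexity.

**Example 1.** Let $\mathcal X=\mathbb R^2$. Take three scenarios with probabilities $\varepsilon/2,\varepsilon/2,1-\varepsilon$, in which $g$ equals $x_1,x_2,-1$. Then $\Phi=0$ at $(U,-1)$ and at $(-1,U)$. At their midpoint $\Phi=\varepsilon(U-1)/2$, which is positive for $U>1$. $\diamond$

### 2.1 Jointly Convex Constraints

Define

$$
\Lambda:=2\int_0^\varepsilon\frac{u(\varepsilon-u)}{1-u}\,du=2\varepsilon-\varepsilon^2+2(1-\varepsilon)\log(1-\varepsilon),\qquad U_A(\varepsilon):=1+\frac{\varepsilon^2}{\Lambda}. \tag{5}
$$

**Theorem 1 (Jointly convex case).** *Let $\varepsilon\in(0,1)$.*

*(i) If $1\le U\le U_A(\varepsilon)$, then for every instance of class (A) satisfying Assumption 1, the function $x\mapsto\rho(g(x,\tilde\xi))$ is convex. Hence $\mathcal F_U$ is convex.*

*(ii) If $U>U_A(\varepsilon)$, then $\mathcal F_U$ is nonconvex for $\mathcal X=\mathbb R^2$, $g(x,\xi)=\max\{\xi_1-x_1,\xi_2-x_2\}$, and some log-concave $\tilde\xi$.*

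*Proof.* Part (ii) is Example 2 in Appendix A. We prove (i).

*Step 1: Reduction to a smooth convex quantile function.* For $z>0$, let $Q(x,z)=\mathrm{VaR}_{e^{-z}}(g(x,\tilde\xi))$. This function is finite and nonincreasing in $z$. It is also jointly convex. Indeed, for $i=0,1$ the set $\{\xi:g(x^i,\xi)\le Q(x^i,z_i)\}$ has probability at least $e^{-z_i}$. The Minkowski combination of these two sets with weights $1-\theta,\theta$ therefore has probability at least $e^{-(1-\theta)z_0-\theta z_1}$. On that combination,

$$
g((1-\theta)x^0+\theta x^1,\xi)\le(1-\theta)Q(x^0,z_0)+\theta Q(x^1,z_1).
$$

Restrict $x$ to a line with parameter $t$, and put $Z=-\log(1-\varepsilon)$. Substituting $u=1-e^{-z}$ in (3), the value $r(t)$ of $\rho$ along the line solves

$$
\int_0^Z\phi\big(Q(t,z)-r(t)\big)e^{-z}\,dz=0. \tag{6}
$$

Let $\chi$ be a smooth probability density supported in $[1,2]^2$. For $0<\delta\le1/2$, set

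$$
Q^\delta(t,z)=\iint Q(t+\delta a,z+\delta b)\chi(a,b)\,da\,db-\delta z .
$$

This function is smooth and convex on $\mathbb R\times(-\delta,\infty)$, and $\partial_zQ^\delta<0$. For $z\in(0,Z]$, the averaged values of $Q$ lie between $\min_{[t,t+1]}Q(\cdot,Z+1)$ and $\max\{Q(t,z),Q(t+1,z)\}$. By dominated convergence, $Q^\delta(t,\cdot)\to Q(t,\cdot)$ in $L^1[0,Z]$. As in (4), the corresponding solutions of (6) converge to $r(t)$. Convexity passes to pointwise limits, so we may assume that $Q$ is smooth up to $z=0$ and that $Q_z<0$.

*Step 2: The second derivative.* The integrand in (6) must change sign, so $Q(t,w)=r(t)$ for a unique $w=w(t)\in(0,Z)$. By the implicit function theorem, $r$ and $w$ are smooth. Let $W(z)=1$ for $z<w$ and $W(z)=U$ for $z>w$. Put

$$
\tau=1-e^{-w},\quad \ell=\varepsilon-\tau,\quad M=\int_0^ZWe^{-z}dz=\tau+U\ell,\quad \sigma=-Q_z(t,w),\quad \Delta=Q_t(t,w)-r'.
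$$

Differentiating (6) gives $\int_0^ZW(Q_t-r')e^{-z}dz=0$. Since $w'=\Delta/\sigma$, a second differentiation gives

$$
Mr''=P-(U-1)\frac{e^{-w}\Delta^2}{\sigma},\qquad P:=\int_0^ZWQ_{tt}e^{-z}dz\ge0. \tag{7}
$$

Let $B(z)=1-e^{-z}$ for $z<w$ and $B(z)=e^{-z}-e^{-Z}$ for $z>w$. Integration by parts yields

$$
M\Delta=\int_0^ZW\big(Q_t(t,w)-Q_t(t,z)\big)e^{-z}dz=\int_0^wBQ_{tz}\,dz-U\int_w^ZBQ_{tz}\,dz .
$$

Convexity gives $Q_{tz}^2\le Q_{tt}Q_{zz}$. By Cauchy–Schwarz,

$$
M^2\Delta^2\le PI,\qquad I:=\int_0^ZWB^2e^zQ_{zz}\,dz. \tag{8}
$$

*Step 3: Equation (6) bounds $I$.* Define

$$
j_0(z)=\int_0^z(z-y)e^{-y}dy=\int_0^z(1-e^{-y})\,dy,\qquad j_1(z)=\int_z^Z(y-z)e^{-y}dy=\int_z^Z(e^{-y}-e^{-Z})\,dy .
$$

Taylor's formula gives $Q(t,z)-r=-\sigma(z-w)+\int_w^z(z-y)Q_{zz}(t,y)\,dy$. Inserting this into (6) and exchanging the order of integration,

$$
\int_0^wj_0Q_{zz}\,dz+U\int_w^Zj_1Q_{zz}\,dz=\sigma\big(Uj_1(w)-j_0(w)\big). \tag{9}
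$$

Insert the factor $e^{-y}\le1$ into the second expression for $j_0$, and $e^{z-y}\le1$ into the second expression for $j_1$. This gives

$$
2j_0(z)\ge(1-e^{-z})^2,\qquad 2j_1(z)\ge e^z(e^{-z}-e^{-Z})^2 .
$$

Hence $e^{-w}I$ is at most twice the left side of (9), and $2j_0(w)\ge\tau^2$. Moreover,

$$
2j_1(w)=2\int_\tau^\varepsilon\frac{\varepsilon-u}{1-u}\,du=\ell^2+2\int_\tau^\varepsilon\frac{u(\varepsilon-u)}{1-u}\,du\le\ell^2+\Lambda. \tag{10}
$$

It follows that $e^{-w}I\le\sigma(U\ell^2-\tau^2+U\Lambda)$. Combine this with (7), (8) and the identity $(U-1)(U\ell^2-\tau^2)=M^2-U\varepsilon^2$. We obtain

$$
Mr''\ \ge\ \frac{PU}{M^2}\big[\varepsilon^2-(U-1)\Lambda\big],
$$

which is nonnegative for $U\le U_A(\varepsilon)$. $\square$

Two remarks on Theorem 1 follow.

(i) The expansion $\Lambda=\varepsilon^3/3+\varepsilon^4/6+O(\varepsilon^5)$ gives $U_A(\varepsilon)=3/\varepsilon-1/2+O(\varepsilon)$. For instance, $U_A(0.1)\approx29.5$ and $U_A(0.05)\approx59.5$.

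(ii) In class (A), both $\mathcal F_1$ and $\mathcal C(\varepsilon)$ are convex. Scaling beyond $U_A(\varepsilon)$ can therefore create nonconvexity that is present in neither the CVaR approximation nor the original CCP.

### 2.2 Linear Constraints with Random Coefficients

In class (B) the quantile function need not be convex in $x$, so Step 1 above is unavailable. We use two lemmas instead. For a random variable $X$ with density $h$, write

$$
T(s)=\mathbb P\{X>s\},\qquad S(s)=\mathbb E(X-s)_+=\int_s^\infty T,\qquad q=\mathrm{VaR}_{1-\varepsilon}(X),\qquad m=\rho(X),
$$

$$
\tau=T(m),\qquad \ell=\varepsilon-\tau,\qquad M=\tau+U\ell .
$$

The integrand defining $\Phi(X-m)=0$ must change sign, so $q<m$ and $0<\tau<\varepsilon$. That equation reads

$$
S(m)=U\int_q^m(\varepsilon-T(s))\,ds. \tag{11}
$$

**Lemma 1.** *Let $h$ be log-concave and put $L=\tau/h(m)$. For $s\ge m$ in the interior of the support, $T(s)/h(s)\le L$ and $S(s)\le T(s)^2/h(s)$. Moreover,*

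$$
U\ell^2\le2\varepsilon\tau,\qquad M\le\varepsilon\sqrt{2U}.
$$

*Proof.* Since $T$ is log-concave, $T/h$ is nonincreasing. This gives the first bound, and also $S(s)=\int_s^\infty(T/h)\,h\le T(s)^2/h(s)$. On $[q,m]$ it gives $h\le T/L\le\varepsilon/L$. Therefore, by (11),

$$
L\tau\ge S(m)\ge\frac{UL}{\varepsilon}\int_q^m(\varepsilon-T)h\,ds=\frac{UL\ell^2}{2\varepsilon}.
$$

Finally, $M^2=\varepsilon^2+(U-1)\big(2\varepsilon\ell+(U-1)\ell^2\big)\le(2U-1)\varepsilon^2$. $\square$

Call a density $f$ on $\mathbb R^2$ *regular* if it is a positive, log-concave Schwartz function. For such $f$, define

$$
h(s)=\int f(s,y)\,dy,\qquad \mu(s)=\frac1{h(s)}\int yf(s,y)\,dy,\qquad V(s)=\int(y-\mu(s))^2f(s,y)\,dy .
$$

The next lemma bounds the turning of the curve of conditional means by the decay of $h$ and $V$.

**Lemma 2.** *Let $f$ be regular with $\mu(0)=0$. For $s>0$, put $\lambda(s)=s^{-1}\log(h(s)/h(0))$ and $\gamma(s)=\lambda(s)+2/s$. Then $\lambda h-h'\ge0$, $\gamma V-V'\ge0$, and*

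$$
h^2\Big(\mu'-\frac\mu s\Big)^2\le(\lambda h-h')(\gamma V-V').
$$

*Proof.* Fix $s>0$. Let $\Psi$ be the increasing diffeomorphism of $\mathbb R$ that carries the density $f(s,\cdot)/h(s)$ to $f(0,\cdot)/h(0)$. Then $f(s,y)/f(0,\Psi(y))=e^{s\lambda}\Psi'(y)$.

Evaluate the tangent plane of the concave function $\log f$ at $(s,y)$ at the point $(0,\Psi(y))$. Using $\log\Psi'\le\Psi'-1$, we get

$$
s\,\partial_sf\le(s\lambda+\log\Psi')f+(\Psi-y)\,\partial_yf\le s\lambda f+\partial_y\big[(\Psi-y)f\big],
$$

where $f$ and its derivatives are taken at $(s,y)$.

Let $p(y)=a+b(y-\mu(s))$ for real $a,b$. Multiply the inequality by $p^2$ and integrate by parts in $y$. The function $p^2(\Psi-y)f$ is integrable by Cauchy–Schwarz, so the boundary terms vanish along suitable sequences $y\to\pm\infty$. We have

$$
\int p^2\,\partial_sf\,dy=a^2h'+2ab\,h\mu'+b^2V'.
$$

Also, $\int\Psi f\,dy=h(s)\mu(0)=0$, and $\int(y-\mu)\Psi f\,dy\ge0$ because $\Psi$ is increasing. Thus

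$$
-2b\int p\,(\Psi-y)f\,dy\le2ab\,h\mu+2b^2V .
$$

Together these give, for all $a,b$,

$$
a^2(\lambda h-h')-2ab\,h\Big(\mu'-\frac\mu s\Big)+b^2(\gamma V-V')\ge0 .
$$

The three claims express the positive semidefiniteness of this quadratic form. $\square$

**Theorem 2 (Single linear case).** *Let $\varepsilon\in(0,1)$.*

*(i) If $1\le U\le1/(625\varepsilon^2)$, then for every instance of class (B) satisfying Assumption 1, the function $x\mapsto\rho(g(x,\tilde\xi))$ is convex. Hence $\mathcal F_U$ is convex.*

*(ii) If $U\ge(1+6\varepsilon)^2/(8(1-\varepsilon)\varepsilon^2)$, then $\mathcal F_U$ is nonconvex for $\mathcal X=\mathbb R^2$, $g(x,\xi)=x_1\xi_1-\xi_2-x_2$, and independent standard exponentials $\tilde\xi_1,\tilde\xi_2$.*

*Proof.* Part (ii) is Example 3 in Appendix A. We prove (i), whose hypothesis implies $\varepsilon\le1/25$.

*Step 1: The second derivative.* Along a line in $\mathbb R^n$, the constraint has the form $X+tY$ with $(X,Y)$ log-concave. Adding a small independent Gaussian vector makes the density regular. By (4), it suffices to prove that $r(t)=\rho(X+tY)$ is convex for regular densities. Regularity is preserved by $(X,Y)\mapsto(X+tY,Y)$, so it suffices to show $r''(0)\ge0$.

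The function $\Sigma(t,\beta)=\mathbb E(X+tY-\beta)_+$ is smooth. At $(0,s)$ its second derivatives are

$$
\Sigma_{\beta\beta}=h,\qquad \Sigma_{t\beta}=-h\mu,\qquad \Sigma_{tt}=V+h\mu^2 .
$$

Hence $G(t)=\min_\beta\{\varepsilon\beta+\Sigma(t,\beta)\}$ is smooth, and $G''(0)=V(q)$. Since $\phi(y)=Uy-(U-1)(y)_+$ and $r(t)>\mathrm{VaR}_{1-\varepsilon}(X+tY)$, the equation defining $r$ is

$$
UG(t)-U\varepsilon r(t)-(U-1)\Sigma(t,r(t))=0 .
$$

Its derivative in $r$ at $t=0$ is $-M<0$, so $r$ is smooth there. Let $W=U$ on $[q,m)$ and $W=1$ on $[m,\infty)$. The definition of $M$, the equation at $t=0$, and its first derivative give

$$
M=\int_q^\infty Wh\,ds,\qquad Mm=\int_q^\infty Wsh\,ds,\qquad Mr'(0)=\int_q^\infty W\mu h\,ds. \tag{12}
$$

With $\Delta=\mu(m)-r'(0)$, the second derivative gives

$$
Mr''(0)=\big[UV(q)-(U-1)V(m)\big]-(U-1)h(m)\Delta^2. \tag{13}
$$

*Step 2: Choice of origin.* Let $s_0<q$ maximize $(q-s)h(s)$. Then $(\log h)'(s_0)=1/(q-s_0)$, so $h(s)\le h(s_0)e^{(s-s_0)/(q-s_0)}$. Integrating over $s\le q$ gives $1-\varepsilon\le e(q-s_0)h(s_0)$.

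Translating $(X,Y)$ changes $r$ by an affine function, so we may assume $s_0=0$ and $\mu(0)=0$. Then $q>0$. For $s\ge q$ and $\omega=h(s)/h(0)$,

$$
s\,h(s)\ge0.96\,\omega/e. \tag{14}
$$

The inequalities $\log\omega\le\omega/e$ and $2+\log\omega\le e\omega$ now give

$$
\lambda\le2h\quad\text{and}\quad\gamma\le\kappa h\quad\text{on }[q,\infty),\qquad\text{where }\kappa:=7.7>e^2/0.96. \tag{15}
$$

*Step 3: The bracket in (13).* Put $D=\kappa hV-V'$ and $P=\int_q^\infty WD\,ds$. By Lemma 2 and (15), $D\ge\gamma V-V'\ge0$ on $[q,\infty)$. Since $V$ vanishes at infinity, $P$ is finite and $V(s)\le\int_s^\infty D\le P$ for $s\ge q$. Therefore

$$
UV(q)-(U-1)V(m)=-\int_q^\infty WV'\,ds=P-\kappa\int_q^\infty WhV\,ds\ge(1-\kappa M)P. \tag{16}
$$

*Step 4: The last term in (13).* Let $\nu=\mu/s$, so that $s\nu'=\mu'-\mu/s$. Define

$$
A(s)=\frac1s\int_q^syh(y)\,dy\quad(q\le s<m),\qquad A(s)=\frac1s\int_s^\infty yh(y)\,dy=T(s)+\frac{S(s)}s\quad(s\ge m).
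$$

By (12) and Fubini's theorem,

$$
M\Delta=\int_q^\infty Wsh\,\big(\nu(m)-\nu(s)\big)\,ds=U\int_q^mA\,s\nu'\,ds-\int_m^\infty A\,s\nu'\,ds .
$$

Lemma 2 gives $h^2(s\nu')^2\le(\lambda h-h')D$. By Cauchy–Schwarz,

$$
M^2\Delta^2\le P(I_-+I_+), \tag{17}
$$

where

$$
I_-:=U\int_q^m\Big(\frac\lambda h+\Big(\frac1h\Big)'\Big)A^2\,ds,\qquad I_+:=\int_m^\infty\Big(\frac\lambda h+\Big(\frac1h\Big)'\Big)A^2\,ds .
$$

Both integrands are nonnegative. The bounds below show that the integrals are finite, which also justifies the use of Fubini's theorem.

On $[q,m)$ we have $0\le A\le B:=\varepsilon-T\le\ell$ and $B'=h$. Replace $A$ by $B$ and integrate by parts. Using (15), (11) and $S(m)\le\tau^2/h(m)$,

$$
I_-\le2U\int_q^mB^2\,ds+\frac{U\ell^2}{h(m)}-2U\int_q^mB\,ds\le\frac{2\ell\tau^2+U\ell^2}{h(m)}-2S(m). \tag{18}
$$

On $[m,\infty)$ we have $A'=-h-A/s$, and $A^2/h\to0$ at infinity by Lemma 1. Integration by parts gives

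$$
I_+=\int_m^\infty\frac{\gamma A^2}h\,ds-\frac{A(m)^2}{h(m)}+2S(m)+2\int_m^\infty\frac Ss\,ds .
$$

By Lemma 1, $S\le LT$, so the last term is at most $2LS(m)/m$. It is cancelled by the second term, because

$$
\frac{A(m)^2}{h(m)}\ge\frac{\tau^2}{h(m)}+\frac{2LS(m)}m .
$$

It remains to bound the first term. Wherever $\gamma>0$ we have $\omega>e^{-2}$. There, Lemma 1 and (14) give

$$
A\le T\Big(1+\frac T{sh}\Big)\le T\Big(1+\frac{e^3}{24}\Big)\le1.837\,T .
$$

With (15), this shows $\gamma A^2/h\le26T^2$ on all of $[m,\infty)$. Also $\int_m^\infty T^2\le L\int_m^\infty Th=L\tau^2/2$. Hence

$$
I_+\le\frac{13\tau^3-\tau^2}{h(m)}+2S(m). \tag{19}
$$

*Step 5: Conclusion.* Lemma 1 gives $\tau^2\ge U\ell^2/2-\tau\ell$. Adding (18) and (19), we obtain

$$
h(m)(I_-+I_+)\le U\ell^2-(1-13\varepsilon)\tau^2\le\frac{1+13\varepsilon}2\,(U\ell^2+2\tau\ell)\le\frac{1+13\varepsilon}{2U}\,M^2 .
$$

By (17) and $1/U\ge625\varepsilon^2$,

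$$
(U-1)h(m)\Delta^2\le\tfrac12\big(1-\tfrac1U\big)(1+13\varepsilon)P\le\tfrac12(1+13\varepsilon-625\varepsilon^2)P\le0.54\,P .
$$

Lemma 1 also gives $\kappa M\le7.7\sqrt2/25\le0.44$. Substituting into (16) and (13) yields $Mr''(0)\ge(1-0.44-0.54)P\ge0$. $\square$

For small $\varepsilon$, the scaling allowed by Theorem 2 removes almost all the conservatism of CVaR.

**Corollary 1.** *Let $\varepsilon<1/36$ and $U=1/(625\varepsilon^2)$. For every instance of class (B) satisfying Assumption 1, $\mathcal F_U$ is convex and*

$$
\mathcal C(\varepsilon-36\varepsilon^2)\subseteq\mathcal F_U\subseteq\mathcal C(\varepsilon).
$$

*Proof.* Only the first inclusion needs proof. Let $x\in\mathcal X\setminus\mathcal F_U$ and $X=g(x,\tilde\xi)$, so $m=\rho(X)>0$. If $X$ is constant, then $\mathbb P\{X>0\}=1$. Otherwise $X$ has a log-concave density, and Lemma 1 gives

$$
\mathbb P\{X>0\}\ge\varepsilon-\ell\ge\varepsilon-\varepsilon\sqrt{2/U}>\varepsilon-36\varepsilon^2. \qquad\square
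$$

Three remarks on these results follow.

(i) Corollary 1 improves on the risk level $\varepsilon/e$ of unscaled CVaR when $\varepsilon\le1/60$. Its loss has the best possible order: in Example 4, every convex inner approximation loses at least $\varepsilon^2/4-O(\varepsilon^3)$.

(ii) Theorem 2 determines the order of the threshold but not its constant. Part (i) says nothing for $\varepsilon>1/25$.

(iii) The thresholds are worst-case over each class. For Gaussian $\tilde\xi$ in class (B) and $\varepsilon\le1/2$, $\rho$ is the mean plus a positive multiple of the standard deviation, so $\mathcal F_U$ is convex for every $U$.

A second row with random coefficients removes the convex range entirely.

**Proposition 2 (Joint linear case).** *For every $\varepsilon\in(0,1)$, there is a two-row instance of class (C), with $\tilde\xi$ uniform on an interval, for which $\mathcal F_U$ is nonconvex for all $U>1$.*

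*Proof.* See Example 5 in Appendix A. $\square$

## 3 Solution Approach

We now return to the finitely supported setting of [10]. Let $\xi^1,\xi^2,\dots$ be i.i.d. copies of $\tilde\xi$. Write $\mathcal F^N(\alpha)$, $\mathcal F_U^N$ and $v_U^N$ for the objects in (2) under the empirical distribution of the first $N$ scenarios. The set $\mathcal F_U^N$ need not be convex even when $\mathcal F_U$ is. Consider the following two-level variant of the alternating heuristic in [10, Section 3.1].

> **Algorithm 1 (Two-level rescaling).** Start from any $x^{(0)}\in\mathcal F_U^N$, such as the CVaR solution when it exists. For $k=0,1,\dots$:
>
> 1. Set $\alpha_i=U$ if $g(x^{(k)},\xi^i)<0$, and $\alpha_i=1$ otherwise.
> 2. Let $x^{(k+1)}$ minimize $c^\top x$ over the convex set $\mathcal F^N(\alpha)$.

By the proof of Proposition 1, $x^{(k)}$ is feasible in Step 2. The iterates therefore stay in $\mathcal F_U^N$, and their costs do not increase. In the convex ranges, this monotonicity can be strengthened to asymptotic global optimality.

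**Theorem 3.** *Suppose the hypotheses of Theorem 1(i) or Theorem 2(i) hold, and that*

*(a) $\mathcal X$ is compact;*

*(b) $\rho(g(\bar x,\tilde\xi))<0$ for some $\bar x\in\mathcal X$;*

*(c) $\mathbb P\{g(x,\tilde\xi)=0\}=0$ for every $x\in\mathcal X$.*

*Then, almost surely, $\mathcal F_U^N$ is nonempty for all large $N$, and the following holds for every choice of starting points and every sequence $k_N\to\infty$. If $\hat x_N$ is the output of $k_N$ iterations of Algorithm 1 on $N$ scenarios, then*

$$
\lim_{N\to\infty}c^\top\hat x_N=\lim_{N\to\infty}v_U^N=v_U,
$$

*and every limit point of $(\hat x_N)$ lies in $\mathcal F_U$.*

*Proof.* Let $\Gamma(x,y)=\varepsilon\,\mathrm{CVaR}_{1-\varepsilon}[\alpha_x(\tilde\xi)g(y,\tilde\xi)]$, and let $\Gamma_N$ be its empirical version. Then $\Gamma(x,x)=\Phi(g(x,\tilde\xi))$, and Step 2 minimizes over $\{y\in\mathcal X:\Gamma_N(x^{(k)},y)\le0\}$.

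*Step 1: Uniform convergence.* We use the uniform law of large numbers [20, Theorem 7.48]. It applies to an integrand with a parameter in a compact set that is dominated by an integrable function and is almost surely continuous at each parameter value. It states that the expectation is continuous and that i.i.d. sample means converge to it uniformly, almost surely.

By convexity, $\sup_{x\in\mathcal X}|g(x,\tilde\xi)|$ is bounded in terms of the values of $g$ at the center and vertices of a cube containing $\mathcal X$. It is therefore integrable. By Markov's inequality and the strong law, the minimizers $\beta$ defining $\Gamma$ and $\Gamma_N$ almost surely lie in one compact interval for all large $N$. By (c), the uniform law applies to $(\alpha_x(\xi)g(y,\xi)-\beta)_+$. Hence $\Gamma$ is continuous and $\Gamma_N\to\Gamma$ uniformly on $\mathcal X^2$, almost surely. Fix such a sample path.

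Then $\bar x\in\mathcal F_U^N$ for large $N$, and all limit points of sequences $x_N\in\mathcal F_U^N$ lie in $\mathcal F_U$. In particular, $\liminf v_U^N\ge v_U$.

*Step 2: Every nonoptimal point can be improved.* Let $x\in\mathcal F_U$ with $c^\top x>v_U$. We find $y\in\mathcal X$ with $c^\top y<c^\top x$ and $\Gamma(x,y)<0$.

The function $r(\cdot)=\rho(g(\cdot,\tilde\xi))$ is convex. Mixing a cheaper point of $\mathcal F_U$ with a small amount of $\bar x$ gives $z\in\mathcal X$ with $r(z)<0$ and $c^\top z<c^\top x$. For $t\in(0,1]$ and $y_t=x+t(z-x)$, we have $r(y_t)\le t\,r(z)<0$. Hence

$$
\Gamma(y_t,y_t)\le\varepsilon\,r(y_t)\le\varepsilon t\,r(z).
$$

On the event $\{\alpha_x\ne\alpha_{y_t}\}$, zero lies between $g(x,\tilde\xi)$ and $g(y_t,\tilde\xi)$. On this event, convexity gives

$$
|g(y_t,\tilde\xi)|\le|g(y_t,\tilde\xi)-g(x,\tilde\xi)|\le t\big(|g(z,\tilde\xi)-g(x,\tilde\xi)|+|g(2x-z,\tilde\xi)-g(x,\tilde\xi)|\big).
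$$

By (c), the indicator of this event tends to zero almost surely as $t\downarrow0$. Dominated convergence gives

$$
|\Gamma(x,y_t)-\Gamma(y_t,y_t)|\le\mathbb E\big|(\alpha_x-\alpha_{y_t})(\tilde\xi)\,g(y_t,\tilde\xi)\big|=o(t).
$$

Thus $y=y_t$ works for small $t$.

*Step 3: Convergence.* The cost is bounded on $\mathcal X$, so one of the first $k_N$ iterations lowers it by at most $O(1/k_N)$. Let $x_N$ be the point at which that iteration starts. Suppose a subsequence of $(x_N)$ converges to some $x$ with $c^\top x>v_U$. Then $x\in\mathcal F_U$, and we may take $y$ from Step 2.

Along the subsequence, $\Gamma_N(x_N,y)<0$ eventually. The iteration at $x_N$ then lowers the cost by at least $c^\top x_N-c^\top y$, which has a positive limit. This is a contradiction, so $\limsup c^\top x_N\le v_U$. The result follows from Step 1 and $v_U^N\le c^\top\hat x_N\le c^\top x_N$. $\square$

The number of iterations may grow arbitrarily slowly with $N$, although we prove no rate. The next result shows that the restriction on $U$ cannot be removed by a better choice of bounded factors, as long as each subproblem contains the current point. In class (A), the range of $U$ in Theorem 3 is therefore exact.

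**Proposition 3.** *Let $U$ be as in Theorem 1(ii), Theorem 2(ii) or Proposition 2. There are an instance of the corresponding class satisfying Assumption 1 and (a)–(c), a point $x^{(0)}$, and $\delta>0$ such that the following holds almost surely for all large $N$. We have $x^{(0)}\in\mathcal F_U^N$, and every sequence starting at $x^{(0)}$ in which each two consecutive points lie in some common $\mathcal F^N(\alpha)$, $\alpha\in[1,U]^N$, satisfies $c^\top x^{(k)}\ge v_U^N+\delta$ for all $k$.*

*Proof.* Each of Examples 2, 3 and 5 gives two points $x^{(0)},x'$ with $\Phi<0$ whose midpoint has $\Phi>0$. In each, $g(x,\tilde\xi)$ is atomless on the segment between them. Let $\mathcal X$ be this segment and let $c=x^{(0)}-x'$.

By the law of large numbers, the three strict inequalities hold for the empirical distribution when $N$ is large. Every $\mathcal F^N(\alpha)$ is then a subinterval that omits the midpoint. The sequence cannot cross the midpoint, while $x'\in\mathcal F_U^N$. Take $\delta=\|c\|_2^2/2$. $\square$

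## 4 Conclusion

Under log-concave uncertainty, scenario-wise scaling is guaranteed to preserve convexity exactly up to $U_A(\varepsilon)\approx3/\varepsilon$ for jointly convex constraints. For one linear constraint with random coefficients, the limit has order $\varepsilon^{-2}$ as $\varepsilon\to0$. For two such constraints, no $U>1$ is guaranteed. Three questions remain: the sharp constant in Theorem 2, whether central symmetry allows every $U$ in class (B) when $\varepsilon\le1/2$, and finite-sample rates for Algorithm 1.

## Appendix A: Examples

Throughout, $Z=-\log(1-\varepsilon)$, and $E,E_1,E_2,E_3$ are independent standard exponential variables.

**Example 2 (Theorem 1(ii)).** Let $U>U_A(\varepsilon)$. For $K>0$, take $\tilde\xi=(-E,-(K+1)E)$ and $g(x,\xi)=\max\{\xi_1-x_1,\xi_2-x_2\}$. In the linear coordinates $x=(-w,\,-w-\sqrt K\,y)$,

$$
g(x,\tilde\xi)=w-E+K\big(y/\sqrt K-E\big)_+ .
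$$

This is strictly decreasing in $E$, so its upper $\varepsilon$-tail is $\{E\le Z\}$. With $j_0,j_1$ from the proof of Theorem 1, for $0\le y/\sqrt K\le w\le Z$ we have

$$
\Phi(g(x,\tilde\xi))=Kj_0\big(y/\sqrt K\big)-H(w),\qquad H:=Uj_1-j_0 .
$$

The equalities in (10), at $w=0$, give $2j_1(0)=\varepsilon^2+\Lambda$. Hence $H(0)=U(\varepsilon^2+\Lambda)/2$, $H'(0)=-U\varepsilon$ and $H''(0)=U-1$. It follows that

$$
2H(0)H''(0)-H'(0)^2=U\big[(U-1)\Lambda-\varepsilon^2\big]>0,
$$

so $\sqrt{2H}$ is positive and strictly convex near $0$.

We can therefore choose small $0<w_0<w_1<Z$ and $0<y_i<\sqrt{2H(w_i)}$ such that

$$
\frac{y_0+y_1}2>\sqrt{2H\Big(\frac{w_0+w_1}2\Big)} .
$$

As $K\to\infty$, we have $Kj_0(y/\sqrt K)\to y^2/2$. For large $K$, the formula for $\Phi$ applies at $(w_0,y_0)$, $(w_1,y_1)$ and their midpoint. It is negative at the first two points and positive at the third.

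By (4), these signs survive the addition of small Gaussian noise to $\tilde\xi$. The distribution can thus be chosen to have a smooth positive density. $\diamond$

**Example 3 (Theorem 2(ii)).** Let $X_a=aE_1-E_2$ and $m(a)=\rho(X_a)$. Then $\mathcal F_U=\{x:x_2\ge m(x_1)\}$. We show that $m$ is strictly concave on some interval.

For $a\ge0$ and $s\le0$, we have $\mathbb P\{X_a\le s\}=e^s/(1+a)$. So for $0\le a\le\varepsilon/(1-\varepsilon)$, the quantile is $q=\log(1+a)-Z\le0$. The function $m$ is continuous and nondecreasing. It is negative at $0$, and positive at $\varepsilon/(1-\varepsilon)$ because $m>q$. Let $a_0$ be a zero between these points.

For $0<a\le a_0$, use the notation of Section 2.2 and put $w=m-q>0$. Then

$$
1-\tau=(1-\varepsilon)e^w,\qquad S(m)=a-m-\tau,\qquad R:=\int_q^m(\varepsilon-T)\,ds=(1-\varepsilon)(e^w-1-w).
$$

Equation (11) becomes $a-\log(1+a)=H(w)$, where now

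$$
H(w)=U(1-\varepsilon)(e^w-1-w)-(1-\varepsilon)e^w+w+1-Z .
$$

Here $H'=M$ and $H''=(U-1)(1-\tau)$. Differentiating twice and using $m=w+\log(1+a)-Z$, we obtain

$$
(1+a)^2M\,m''(a)=1-M-\frac{(U-1)(1-\tau)a^2}{M^2}. \tag{20}
$$

We evaluate the right side at $a_0$. There $\tau=a_0/(1+a_0)$, so

$$
(1-\tau)a_0^2=\frac{\tau^2}{1-\tau}=S(0)=UR,\qquad \frac{\ell^2}2\le R=\int_\tau^\varepsilon\frac{\varepsilon-u}{1-u}\,du\le\frac{\ell^2}{2(1-\varepsilon)} .
$$

The lower bound on $R$ gives $(U-1)UR\ge(U-1)^2\ell^2/2=(M-\varepsilon)^2/2$. The right side of (20) is therefore less than $1/2-M+\varepsilon/M$.

Put $\eta=\sqrt{2(1-\varepsilon)U}$. The upper bound on $R$ gives $U\ell\ge\eta\tau$, that is, $\ell\ge\eta\varepsilon/(U+\eta)$. Since $\eta^2\le2U$,

$$
M=\varepsilon+(U-1)\ell\ge\frac{U(1+\eta)}{U+\eta}\,\varepsilon\ge(\eta-1)\varepsilon .
$$

The hypothesis on $U$ is equivalent to $\eta\varepsilon\ge1/2+3\varepsilon$. Hence $M\ge1/2+2\varepsilon$, and the right side of (20) is negative at $a_0$.

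By continuity, $m$ is strictly concave on an interval just to the left of $a_0$. Two points slightly above its graph on this interval have $\Phi<0$, while their midpoint has $\Phi>0$. $\diamond$

**Example 4 (A loss of order $\varepsilon^2$ is unavoidable).** Let $\mathcal X=\mathbb R_+^2$ and $g=x_1E_1+x_2E_2-E_3$. The violation probability is $1-[(1+x_1)(1+x_2)]^{-1}$. For $a=\varepsilon'/(1-\varepsilon')$, the points $(a,0)$ and $(0,a)$ lie in $\mathcal C(\varepsilon')$. If a convex set lies between $\mathcal C(\varepsilon')$ and $\mathcal C(\varepsilon)$, then their midpoint lies in $\mathcal C(\varepsilon)$. Thus

$$
\varepsilon\ge1-\Big(\frac{1-\varepsilon'}{1-\varepsilon'/2}\Big)^2=\varepsilon'+\frac{\varepsilon'^2}4+O(\varepsilon'^3),
$$

and so $\varepsilon'\le\varepsilon-\varepsilon^2/4+O(\varepsilon^3)$. $\diamond$

**Example 5 (Proposition 2).** Let $\tilde\xi$ be uniform on $[\varepsilon-1,\varepsilon]$, let $\mathcal X=\mathbb R_+\times[0,\varepsilon/2]$, and let

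$$
g(x,\xi)=\max\{\xi-x_2,\ \xi-x_2+x_1(2\xi-\varepsilon)\}.
$$

For $x\in\mathcal X$, this function is strictly increasing in $\xi$ and vanishes at $\xi=x_2$. Integrating $\phi(g)$ over the upper tail $[0,\varepsilon]$ gives

$$
2\Phi(g(x,\tilde\xi))=\tfrac12\varepsilon^2x_1+(\varepsilon-x_2)^2-Ux_2^2 .
$$

Therefore $\mathcal F_U=\{x\in\mathcal X:\ x_1\le2\varepsilon^{-2}[Ux_2^2-(\varepsilon-x_2)^2]\}$. For $U>1$, the bound on $x_1$ is strictly convex in $x_2$ and positive near $x_2=\varepsilon/2$. Two points slightly below this part of its graph have $\Phi<0$, while their midpoint has $\Phi>0$. $\diamond$
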